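# Beyond Gradient Variation: Exact Regret for Every Quadratic Measure of Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-variation bounds reward an online learner for one kind of regularity, namely that consecutive losses are close. We determine the value of every regularity that can be expressed by a positive definite quadratic form in the comparator's gradient sequence. We compute the minimax regret over convex domains of arbitrary dimension, exactly for linear losses and up to an explicit additive term for smooth ones. For forms given by a time-invariant filter, we characterize the achievable bounds *exactly for every smoothness constant*, through a quantity we call the causal capacity. The optimal learner uses one gradient and one projection per round, and improves on the standard optimistic guarantee by unbounded factors. A single algorithm attains the optimal leading term for all filters at once, up to an absolute factor. As consequences, we obtain the asymptotic minimax regret for every power spectrum, and show that low-pass environments occupying a fraction $\omega$ of the frequencies have minimax regret $T^{\omega/(1+\omega)+o(1)}$.

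## 1 Introduction

In online convex optimization, a learner picks points $x_1,\dots,x_T$ in a compact convex set $\mathcal X\subseteq\mathbb R^d$. After each choice it pays a convex loss $f_t(x_t)$ and sees $g_t=\nabla f_t(x_t)$. Its regret against a comparator $u\in\mathcal X$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).$$

The worst-case rate is $\sqrt T$ [Zinkevich, 2003; Abernethy et al., 2008]. Problem-dependent bounds replace $T$ by a measure of difficulty, such as the comparator's loss [Srebro et al., 2010] or the gradient variation $V_T=\sum_{t\ge2}\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ [Chiang et al., 2012].

**The Comparator's Gradients.** Yan et al. [2024] obtained gradient-variation bounds under unknown curvature by retaining the Bregman divergence that linearization discards. Their argument shows that the learner effectively observes $\xi_t=\nabla f_t(u)$, with an error for which it is compensated. This suggests that any structure in the sequence $\xi$ might be usable, and that first differences are only one example.

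**The Value of a Regularity.** For a positive definite matrix $Q$, or a filter $a=(a_0,\dots,a_p)$, define

$$V_T^Q(u)=\sum_{s,t}Q_{st}\langle\xi_s,\xi_t\rangle,\qquad V_T^a(u)=\sum_{t\in\mathbb Z}\Big\|\sum_{k=0}^p a_k\xi_{t-k}\Big\|^2,$$

where $\xi_t=0$ outside $[T]$. The filter $(1,-1)$ gives at most $V_T$ plus two boundary terms. Other filters express higher-order smoothness in time, seasonality, or slowly changing local averages. We ask for the best regret in terms of each such measure, and whether predicting the next gradient is the way to obtain it.

**Table 1:** Problem-dependent guarantees for smooth convex losses.

| Works | Measure | Tightness |
|---|---|---|
| Chiang et al. [2012] | $V_T$ | order of the leading term |
| Yan et al. [2024]; Yu and Zhao [2026] | $V_T$, unknown curvature | order, ignoring $\log\log T$ |
| Gao et al. [2026] | $V_T^a$ with $a=(1)$ | order of the leading term |
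| **Theorem 1** | every $V_T^Q$ | exact leading term |
| **Theorem 2** | every $V_T^a$ | exact, including smoothness |
| **Theorem 3** | all $V_T^a$ simultaneously | leading term, absolute factor |

**Results.** Theorem 1 identifies the optimal coefficient of $\sqrt{V_T^Q}$ as the value of a finite convex program. Theorem 2 shows that, for $L$-smooth losses, the guarantee $\|u\|^2/(2\eta)+V_T^a(u)/2$ is achievable if and only if $\eta$ is at most an explicit capacity $\kappa_L(a)$. Theorem 3 removes the need to know $a$ or $L$.

Theorem 4 is a counterpart for regret of the Szegő–Kolmogorov prediction formula. Theorem 5 gives the tight exponent $\omega/(1+\omega)$ for low-pass environments, where gradient variation in general gives only $\sqrt T$.

All optimality claims are dimension-free: the hard domains have dimension growing with $T$.

**Techniques.** The learner predicts the cumulative gradient over a random future horizon and plays an average of its past leaders. It also adds a momentum term that cancels the correlations between its own movements. The environment reveals a random path in a tree, and against it the learner can do no better than average earlier positions on the path. The two constructions are convex duals of each other, which is why the constants match.

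**Organization.** Section 2 fixes the setting. Section 3 develops the algorithms, the hard instances and the main theorems. Section 4 treats spectra and related work, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

Sequences are real, scalar- or vector-valued, indexed by $\mathbb Z$, and zero where undefined. Inner products and norms of sequences sum over time, and matrices act on the time index. We write $*$ for convolution, $\mathbf 1_k$ for the unit impulse at $k$, and $\check a_k=a_{-k}$, so that $\langle a*y,y'\rangle=\langle y,\check a*y'\rangle$.

A *filter* is a sequence $a=(a_0,\dots,a_p)$ with $a_0a_p\ne0$. We put $a(z)=\sum_k a_kz^k$ and $\hat a(\theta)=a(e^{i\theta})$. A bare $\int$ is the mean over the circle, and $\mathrm{GM}(q)=\exp\int\ln q$.

Every domain is compact and convex and contains $0$. The first assumption is always in force. The second is needed only in Theorems 3 and 5.

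**Assumption 1 (Smoothness).** Each $f_t$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$. We allow $L=0$, with the convention $0/0=0$.

**Assumption 2 (Boundedness).** The diameter of $\mathcal X$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

Our algorithms are deterministic. Our lower bounds use oblivious loss sequences. They hold for randomized learners that know $\mathcal X$ and $T$ and observe both $f_t(x_t)$ and $g_t$. The *minimax regret at radius $R$* of a class of instances $(f_{1:T},u)$ is

$$\sup_{\mathcal X}\ \inf_{\text{learner}}\ \sup_{(f_{1:T},u)}\mathbb E\,\mathrm{Reg}_T(u),$$

where $\mathcal X$ ranges over domains of any dimension inside the ball of radius $R$ about $0$.

**Definition 1.** A matrix $\Phi\in\mathbb R^{T\times T}$ is *admissible* if $0\le\Phi_{t1}\le\dots\le\Phi_{tt}=1$ for every $t$. Its entries above the diagonal are unrestricted. Writing $\Phi_j$ for its $j$-th column, let

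$$\rho(Q)=\min_{\Phi\text{ admissible}}\ \max_j\|\Phi_j\|_{Q^{-1}}.$$

A two-sided sequence $\phi$ is *admissible* if $1=\phi_0\ge\phi_1\ge\dots\ge0$. In that case the matrix $(\phi_{t-j})$ is admissible.

**Definition 2.** Let $\mathcal F$ consist of the $F\in\ell_1$ that vanish at negative indices and satisfy $F_0+\dots+F_k\ge1$ for all $k\ge0$. The *causal capacity* of a filter is

$$\kappa_L(a)=\inf_{F\in\mathcal F}\int\frac{|\hat a|^2}{1+L|\hat a|^2}|\hat F|^2=\inf_{F\in\mathcal F,\,E\in\ell_1}\|a*(F-\sqrt L E)\|^2+\|E\|^2. \tag{2.1}$$

The equality follows by minimizing over $\hat E$ pointwise and using the density of $\ell_1$ in $\ell_2$. The capacity is positive because $\|a*F\|\ge|a_0|$.

### 2.2 Optimism and the Bregman Negative Term

We use the following property of smooth convex functions.

**Proposition 1** (Theorem 2.1.5 of Nesterov [2018]). *Under Assumption 1,*
$$\|\nabla f_t(x)-\nabla f_t(u)\|^2\le2L\big(f_t(u)-f_t(x)-\langle\nabla f_t(x),u-x\rangle\big).$$

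As in Yan et al. [2024], who build on Joulani et al. [2020], it gives

$$\mathrm{Reg}_T(u)\le\sum_{t=1}^T\langle g_t,x_t-u\rangle-\frac{\|g-\xi\|^2}{2L}. \tag{2.2}$$

Optimistic learning bounds the sum by $\|u\|^2/(2\eta)+\frac\eta2\sum_t\|g_t-m_t\|^2$, where $m_t$ predicts $g_t$ [Rakhlin and Sridharan, 2013]. We will see that (2.2) suffices for exact optimality, while the optimistic bound does not.

## 3 Our Approach

Sections 3.1 and 3.2 describe the learner, and Section 3.3 describes the environment. Section 3.4 matches the two, and Section 3.5 learns the parameters online.

### 3.1 Overall Algorithm

The learner maintains leaders $w_t$, their movements $\Delta_t=w_{t+1}-w_t$, and hints $m_t$.

> **Algorithm 1: Averaged leaders**
>
> **Input:** an admissible $\Phi$, a symmetric matrix $N$, and $\beta>0$ with $N_{tt}\le\beta$ and $N_{t,t+1}<\beta$.
>
> Set $w_1=m_1=0$. In round $t$:
>
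> 1. Play $x_t=w_t-\sum_{j<t}\Phi_{tj}\Delta_j$ and observe $g_t$. Stop if $t=T$.
> 2. Set $m'=-\sum_{s\le t}\Phi_{s,t+1}g_s-\sum_{s<t}N_{s,t+1}\Delta_s$.
> 3. Set $w_{t+1}=\Pi_{\mathcal X}\big[w_t-(g_t+m'-m_t)/(\beta-N_{t,t+1})\big]$.
> 4. Set $m_{t+1}=m'-N_{t,t+1}\Delta_t$.

Here $\Pi_{\mathcal X}$ is Euclidean projection. With $\Phi_{t0}=0$ we have $x_t=\sum_{j\le t}(\Phi_{tj}-\Phi_{t,j-1})w_j$, so admissibility makes the decision feasible. The upper triangle of $\Phi$ predicts gradients, and $N$ supplies the momentum.

### 3.2 Analysis of Averaged Leaders

**Lemma 1.** *For any $u\in\mathcal X$, put $\Delta_T=u-w_T$. Algorithm 1 satisfies*

$$\mathrm{Reg}_T(u)\le\frac\beta2\|u\|^2-\langle\xi,\Phi\Delta\rangle+\frac L2\|\Phi\Delta\|^2-\frac12\langle\Delta,N\Delta\rangle.$$

*Proof.* For $t<T$, the optimality condition of the projection reads

$$\langle g_t+m_{t+1}-m_t,\,w_{t+1}-u\rangle\le\frac\beta2\big(\|u-w_t\|^2-\|u-w_{t+1}\|^2-\|\Delta_t\|^2\big).$$

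It also holds for $t=T$ if we set $w_{T+1}=u$ and $m_{T+1}=0$. Summation by parts gives

$$\sum_t\langle g_t,w_{t+1}-u\rangle\le\frac\beta2\big(\|u\|^2-\|\Delta\|^2\big)+\sum_t\langle m_t,\Delta_t\rangle-\langle m_{T+1},w_{T+1}-u\rangle, \tag{3.1}$$

and here the last term is zero. By construction,

$$x_t-w_{t+1}=-\sum_{j\le t}\Phi_{tj}\Delta_j,\qquad m_t=-\sum_{s<t}(\Phi_{st}g_s+N_{st}\Delta_s).$$

Since $N_{tt}\le\beta$, it follows that

$$\sum_t\langle g_t,x_t-u\rangle\le\frac\beta2\|u\|^2-\langle g,\Phi\Delta\rangle-\frac12\langle\Delta,N\Delta\rangle.$$

Now apply (2.2) and $-\langle g-\xi,\Phi\Delta\rangle\le\|g-\xi\|^2/(2L)+\frac L2\|\Phi\Delta\|^2$. ∎

The learner gains the entire quadratic form $\langle\Delta,N\Delta\rangle$ and pays only for the largest *diagonal entry* of $N$. Without momentum, the same argument would pay for its operator norm.

### 3.3 Analysis of the Tree Environment

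For a lower triangular matrix $A$, define

$$\Lambda(A)=\sum_t\min_{1\le i\le t}\sum_{j=i}^tA_{tj}=\min_{\Phi\text{ admissible}}\sum_{t,j}\Phi_{tj}A_{tj}. \tag{3.2}$$

The equality holds because, up to the diagonal, the extreme admissible rows are the indicators of the intervals $[i,t]$.

In the next lemma, $P$ describes gradients that the learner sees. The parameters $H$ and $\delta$ describe a part of the comparator's gradient that stays hidden.

**Lemma 2.** *Let $P,H\in\mathbb R^{S\times S}$ with $P$ lower triangular. Let $r_1,\dots,r_S>0$ and $r_0,\delta_1,\dots,\delta_S\ge0$. Put $A_{tj}=P_{tj}r_j$ and $b_t^2=\delta_t^2+\sum_jH_{tj}^2$, and suppose*

$$\frac{r_0\delta_t}2\ge\sum_{j=1}^S|H_{tj}|r_j+\frac{b_t^2}L\qquad(t\in[S]). \tag{3.3}$$

*For every $\gamma>0$ there are a domain $\mathcal X$, random orthonormal vectors $z_0,\dots,z_S$, and random losses satisfying Assumption 1 with the following properties.*

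1. *The point $u=\sum_{j=0}^Sr_jz_j$ lies in $\mathcal X$. Every $x\in\mathcal X$ has $\|x\|\le\|u\|$ and $0\le\langle z_j,x\rangle\le r_j$.*
2. *We have $\nabla f_t(u)=\delta_tz_0-\sum_{j\ge1}(P_{tj}-H_{tj})z_j$, and $\|\nabla f_t\|\le(\sum_jP_{tj}^2)^{1/2}+b_t$ everywhere.*
3. *Every learner has $\mathbb E\,\mathrm{Reg}_S(u)\ge\Lambda(A)-\sum_tb_t^2/(2L)-\gamma$.*

*Proof.* Take an $M$-ary tree of depth $S$. Assign orthonormal vectors to its non-root nodes, and take $M$ further orthonormal vectors $v^1,\dots,v^M$. Each root-to-leaf path $(z_1,\dots,z_S)$ gives a point $\sum_{j\ge1}r_jz_j$. Let

$$\mathcal X=\mathrm{conv}(\{0\}\cup\{\text{path points}\})+r_0\,\mathrm{conv}\{0,v^1,\dots,v^M\}.$$

Choose the path and $z_0\in\{v^i\}$ uniformly and independently. Property 1 is immediate.

Let $\mathbf p_t=-\sum_jP_{tj}z_j$ and $\mathbf b_t=\delta_tz_0+\sum_jH_{tj}z_j$. With $\chi(s)=\int_0^s\min\{1,\max\{0,y\}\}\,dy$, define

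$$f_t(x)=\langle\mathbf p_t,x\rangle+\frac{b_t^2}L\,\chi\Big(1+\frac{L\langle\mathbf b_t,x-u\rangle}{b_t^2}\Big),$$

omitting the second term if $b_t=0$. This function is convex and $L$-smooth and has property 2. The second term equals $b_t^2/(2L)$ at $u$. If $x\in\mathcal X$ and $\langle z_0,x\rangle\le r_0/2$, then (3.3) gives $\langle\mathbf b_t,u-x\rangle\ge b_t^2/L$. So the second term and its gradient vanish at such $x$.

Let $x'_t$ be the learner's decisions, with the same random seed, on the linear losses $\langle\mathbf p_t,\cdot\rangle$. They are independent of $z_0$, and each has $\langle v^i,x'_t\rangle>r_0/2$ for at most one $i$. Hence the two runs coincide with probability at least $1-S/M$.

Fix $t$, and put $y_0=1$ and $y_j=\langle z_j,x_t'\rangle/r_j$ for $j\ge1$. The tree structure gives $y_0\ge y_1\ge\dots\ge0$. Therefore

$$\langle\mathbf p_t,x'_t-u\rangle=\sum_{j=1}^tA_{tj}(1-y_j)=\sum_{i=1}^t(y_{i-1}-y_i)\sum_{j=i}^tA_{tj}\ge(1-y_t)\min_{1\le i\le t}\sum_{j=i}^tA_{tj}.$$

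The point $x'_t$ depends only on the seed and $z_1,\dots,z_{t-1}$, so $\mathbb Ey_t\le1/M$. All losses are bounded on $\mathcal X$ uniformly in $M$. Taking $M$ large proves property 3. ∎

### 3.4 Exact Regret Guarantees

The same admissible matrices appear in Lemma 1 and in (3.2). This yields our first main result, proved in Appendix A.1.

**Theorem 1.** *Let $Q\succ0$, let $\Phi$ attain $\rho(Q)$, and let $R,V>0$. The minimax regret $\mathcal R$ at radius $R$ of the instances with $V_T^Q(u)\le V$ satisfies*

$$\rho(Q)R\sqrt V\ \le\ \mathcal R\ \le\ \rho(Q)R\sqrt V+\tfrac12LR^2\max_j\|\Phi_j\|^2.$$

*In particular, $\mathcal R=\rho(Q)R\sqrt V$ for linear losses, at every horizon.*

For filters, the dependence on smoothness is exact as well. The proof is in Appendix A.2.

**Theorem 2.** *Fix a filter $a$, $L\ge0$ and $\eta>0$, and consider the guarantee*

$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac{\|u\|^2}{2\eta}+\frac12V_T^a(u). \tag{3.4}$$

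1. *If $\eta\le\kappa_L(a)$, Algorithm 1 satisfies (3.4) for all domains, horizons, losses and comparators, with parameters depending only on $a$ and $L$.*
2. *If $\eta>\kappa_L(a)$, there are a domain and a horizon on which every learner violates (3.4). This remains true when $u$ must be the unique best decision in hindsight.*

**Remark 1.** For gradient variation, take $a=\sqrt c\,(1,-1)$. Then
$$1/\kappa_L(a)=\big(1+\sqrt{1+4Lc}\big)^2/(4c),$$
as shown in Appendix B.3. This is the exact trade-off between the two terms of (3.4). ◁

**Remark 2.** Definition 2 gives $\kappa_L(\sqrt c\,a)\ge c\,\kappa_0(a)/(1+Lc\|\hat a\|_\infty^2)$. If $\|u\|\le R$ and $V_T^a(u)\le V$, tuning $c$ therefore gives

$$\mathrm{Reg}_T(u)\le R\sqrt{V/\kappa_0(a)}+LR^2\|\hat a\|_\infty^2/(2\kappa_0(a)). \tag{3.5}$$

The additive term does not depend on $T$. ◁

### 3.5 One Algorithm for All Filters

The averaging weights and the hint coefficients enter the proof of Lemma 1 linearly, so online gradient descent can learn them. The negative term $-\frac\beta2\|\Delta\|^2$ absorbs the part of the learning cost that grows with time. We clip the hints to keep the momentum bounded, and correct the feedback as in Cutkosky and Orabona [2018] and Cutkosky [2020].

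> **Algorithm 2: Adaptive averaged leaders**
>
> **Input:** $G$ and $D$.
>
> Run epochs $n=1,2,4,\dots$, restarting the clock and all variables in each. Set $\beta=24n^3G/D$ and $Z=0$. Let $w_t=0$ for $t\le1$, $m_1=\tilde m_1=0$, and $\nu_1=\nu_2=0\in\mathbb R^{2n}$. Let $\lambda_1$ be uniform on $\{0,\dots,n-1\}$. The features are $h_{t,k}=g_{t-k}$ and $h_{t,n+k}=\beta\bar\Delta_{t-2k}$ for $k\in[n]$. In round $t$:
>
> 1. Play $x_t=\sum_k\lambda_{t,k}w_{t-k}$ and observe $g_t$.
> 2. Put $\ell_{t,k}=\langle g_t,w_{t-k}-w_t\rangle$. Project $\lambda_t-\ell_t/(GD)$ onto the simplex to get $\lambda_{t+1}$.
> 3. Project $\tilde m_{t+1}=\sum_i\nu_{t+1,i}h_{t+1,i}$ onto the ball of radius $nG$ to get $m_{t+1}$.
> 4. Set $w_{t+1}=\Pi_{\mathcal X}[w_t-(g_t+m_{t+1}-m_t)/\beta]$.
> 5. If $\tilde m_t\ne m_t$ and $\langle\Delta_t,\tilde m_t\rangle<0$, let $\bar\Delta_t$ be the component of $\Delta_t$ orthogonal to $\tilde m_t$. Otherwise let $\bar\Delta_t=\Delta_t$.
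> 6. Set $\nu_{t+2,i}=\nu_{t,i}-\langle h_{t,i},\bar\Delta_t\rangle/(GD)$.
> 7. Add $\langle g_t,x_t-w_{t+1}\rangle+\langle m_t,\Delta_t\rangle-\frac\beta2\|\Delta_t\|^2$ to $Z$. End the epoch if $Z>3n^3GD$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $a$ be any filter, and let $\psi$ be finitely supported with $\check a*\psi$ admissible and supported in $(-n_0,n_0)$, where $n_0\in\mathbb N$. For all $T$ and $u$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T(u)\le C\Big(D\|\psi\|\sqrt{V_T^a(u)}+(LD^2+GD)\|\hat a\|_\infty^2\|\psi\|^2+GDn_0^3\Big), \tag{3.6}$$

*where $C$ is absolute. Consequently, simultaneously for every filter,*

$$\mathrm{Reg}_T(u)\le CD\sqrt{2V_T^a(u)/\kappa_0(a)}+C_a(LD^2+GD),$$

*where $C_a$ depends only on $a$.*

The proof is in Appendix A.3. Each round uses one gradient and one projection onto $\mathcal X$, and the algorithm stores $O(T^{1/6})$ vectors. The leading term is optimal up to an absolute factor: the instances of Appendix A.2 with $L=0$, multiplied by $\sqrt T$, have bounded gradients and force it.

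## 4 Implication, Application, and Discussion

### 4.1 Implication to Power Spectra

Let $\mu$ be a finite, nonnegative, even measure on the circle, and define

$$\mathfrak c(\mu)^2=\inf_a\frac{\int|\hat a|^2\,d\mu}{\kappa_0(a)}.$$

Let $\mathcal R_{T,q}$ be the minimax regret at radius $1$ of the instances whose autocorrelations match $\mu$ in the sense that

$$\Big|\frac1T\sum_t\langle\xi_t,\xi_{t+k}\rangle-\int\cos(k\theta)\,d\mu\Big|\le\frac1q\qquad(0\le k\le q).$$

**Theorem 4.** *For every $\mu$ and $L\ge0$,*

$$\lim_{q\to\infty}\liminf_{T\to\infty}\frac{\mathcal R_{T,q}}{\sqrt T}=\lim_{q\to\infty}\limsup_{T\to\infty}\frac{\mathcal R_{T,q}}{\sqrt T}=\mathfrak c(\mu).$$

The proof is in Appendix B.1. Thus filters capture everything that the power spectrum says about regret at scale $\sqrt T$.

If $\mu$ has a positive continuous density $\sigma$, the Szegő–Kolmogorov formula gives $\mathrm{GM}(\sigma)$ as the mean squared error of one-step linear prediction [Grenander and Szegő, 1958]. Regret follows a different law. We have

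$$\min\sigma\le\mathfrak c(\mu)^2\le\min\{\sigma(0),\mathrm{GM}(\sigma)\}. \tag{4.1}$$

For the autoregressive density $\sigma=|1-\alpha e^{i\theta}|^{-2}$ with $|\alpha|<1$, the prediction error is always $1$, whereas $\mathfrak c(\mu)=\min\{1,1/(1-\alpha)\}$. Both facts are checked in Appendix B.3.

### 4.2 Application to Band-Limited Environments

Let $\mathcal B$ be a closed symmetric set of frequencies. Call a sequence $(\xi_t)_{t\in\mathbb Z}$ with $\|\xi_t\|\le G$ *$\mathcal B$-limited* if $c*\xi=0$ for every $c\in\ell_1$ whose transform vanishes near $\mathcal B$. Bounded finite sums of sinusoids with frequencies in $\mathcal B$ are examples. An instance is $\mathcal B$-limited if $u$ minimizes $\sum_tf_t$ over $\mathcal X$ and $\xi_{1:T}$ extends to such a sequence.

Even a single sinusoid has $V_T=\Theta(T)$. The next theorem, proved in Appendix B.2, gives polynomial improvements.

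**Theorem 5.** *Fix $G,D,L>0$ and $\epsilon>0$, and let $\mathcal B$ occupy a fraction $\omega<1$ of the circle. Under Assumptions 1 and 2:*

1. *Algorithm 2 has regret $O(T^{\omega/(1+\omega)+\epsilon})$ on $\mathcal B$-limited instances.*
2. *If $\mathcal B=[-\pi\omega,\pi\omega]$ with $\omega>0$, then for all large $T$ there is a domain on which every learner has expected regret $\Omega(T^{\omega/(1+\omega)-\epsilon})$ on some $\mathcal B$-limited instance.*
3. *If $0\notin\mathcal B$ and $\xi_{1:T}$ is a constant vector plus the restriction of a $\mathcal B$-limited sequence, Algorithm 2 has regret $O(\log^3T)$.*

*The hidden constants do not depend on the dimension.*

### 4.3 Discussion on Comparison with Earlier Approaches

A linear one-step predictor has error $b*g$ for a causal $b$ with $b_0=1$. For the optimistic bound of Section 2.2 to imply (3.4) with $L=0$, one needs $\eta|\hat b|^2\le|\hat a|^2$. Jensen's formula then forces $\eta\le\mathrm{GM}(|\hat a|^2)$. Table 2, verified in Appendix B.3, shows that this guarantee is exactly optimal for differences and can be exponentially loose for other filters.

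**Table 2:** The largest $\eta$ in (3.4) for linear losses.

| Measure | $a(z)$ | Optimistic bound | Exact value $\kappa_0(a)$ |
|---|---|---|---|
| $p$-th differences | $(1-z)^p$ | $1$ | $1$ |
| window sums | $(1-z^p)/(1-z)$ | $1$ | $p$ |
| differences of window sums | $(1-z^p)^2/(1-z)$ | $1$ | $p$ |
| binomial smoothing | $(1+z)^p$ | $1$ | $\binom{2p}p$ |

The closest uses of (2.2) are Gao et al. [2026], for the comparator's squared gradient norms, and Zhao et al. [2026], for gradient variation on unbounded domains. Foster et al. [2015] study achievable adaptive rates in general through sequential complexities. Our class of measures is narrower, and for it we obtain exact values and explicit algorithms.

Several ingredients have precedents. Averaging plans based on multi-step predictions is used for problems with switching costs [Chen et al., 2015]. Turning multipliers of orthogonality constraints into momentum resembles Drori and Taylor [2020]. Flaspohler et al. [2021] learn hints online. Orthogonal adversaries appear in Abernethy et al. [2008].

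## 5 Conclusion

We determined the dimension-free value of quadratic regularity in constrained online convex optimization. For time-invariant measures, the answer is the causal capacity, and one algorithm attains the optimal leading term for all of them up to an absolute factor.

We have not treated strongly convex or exp-concave losses, or the best rates on a fixed domain. Also, the lower bound in Theorem 5 constrains only the gradients at the best decision. The exponent may be smaller if the gradients are band-limited at every point.

## A Proofs for Section 3

The elementary inequalities (C.1)–(C.5) used below are collected in Appendix C.

### A.1 Proof of Theorem 1

**Upper Bound.** Take $N=\Phi^\top(Q^{-1}/c+LI)\Phi$ and any $\beta>\max_tN_{tt}$. Since $N\succeq0$, also $N_{t,t+1}<\beta$. With $y=\Phi\Delta$, Lemma 1 gives

$$\mathrm{Reg}_T(u)\le\frac\beta2R^2-\langle\xi,y\rangle-\frac1{2c}\langle y,Q^{-1}y\rangle\le\frac\beta2R^2+\frac c2V.$$

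We have $N_{tt}\le\rho(Q)^2/c+L\max_j\|\Phi_j\|^2$. Choose $c=\rho(Q)R/\sqrt V$ and let $\beta$ decrease to $\max_tN_{tt}$.

**Lower Bound.** Let $\mathcal A$ be the set of lower triangular matrices whose columns satisfy $\sum_j\|A_j\|_Q\le1$. The admissible lower triangles form a compact convex set. By (3.2) and the minimax theorem,

$$\max_{A\in\mathcal A}\Lambda(A)=\min_\Phi\max_j\max\{\langle\Phi_j,y\rangle:\|y\|_Q\le1,\ y_t=0\text{ for }t<j\}.$$

By norm-preserving extension of linear functionals, the innermost maximum equals the minimum of $\|\Phi_j\|_{Q^{-1}}$ over the entries above the diagonal. So the right-hand side is $\rho(Q)$.

For $A\in\mathcal A$ with nonzero columns, apply Lemma 2 with $S=T$, $H=0$, $\delta=0$, $r_0=0$, and

$$r_j=R\|A_j\|_Q^{1/2},\qquad P_j=\sqrt V A_j/\|A_j\|_Q^{1/2}.$$

Then $\|u\|\le R$ and $V_T^Q(u)=\sum_j\|P_j\|_Q^2\le V$. The expected regret is at least $R\sqrt V\Lambda(A)-\gamma$. Such $A$ are dense in $\mathcal A$, and $\gamma$ is arbitrary. ∎

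### A.2 Proof of Theorem 2

We first dualize the capacity.

**Lemma 3.** *Let $a$ be a filter.*

1. *There is $\psi\in\ell_2$ such that $\phi=\check a*\psi$ is admissible and $\|\psi\|^2+L\|\phi\|^2\le1/\kappa_L(a)$.*
2. *If $a(z)$ has no zero in the open unit disc, there is a finitely supported $\psi$ such that $\check a*\psi$ is admissible and $\|\psi\|^2\le2/\kappa_0(a)$.*

*Proof.* (1) Consider the closure in $\ell_2\oplus\ell_2$ of the convex set

$$\{(a*(F-\sqrt LE),\,E):F\in\mathcal F,\ E\in\ell_1\}.$$

Its point of least norm has squared norm $\kappa=\kappa_L(a)$. Divide this point by $\kappa$, call the result $(\psi,\psi')$, and put $\phi=\check a*\psi$. Then $\|\psi\|^2+\|\psi'\|^2=1/\kappa$, and first-order optimality gives

$$\langle\phi,F\rangle+\langle\psi'-\sqrt L\phi,E\rangle\ge1\qquad(F\in\mathcal F,\ E\in\ell_1).$$

Hence $\psi'=\sqrt L\phi$. Testing $F=\mathbf 1_0+s(\mathbf 1_k-\mathbf 1_{k+1})$ for all $s,k\ge0$ gives $\phi_0\ge1$ and $\phi_k\ge\phi_{k+1}$. As $\phi\in\ell_2$, these entries are nonnegative. Dividing $\psi$ by $\phi_0$ proves the claim.

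(2) Let $\kappa^{(n)}=\min_{F\in\mathcal F}\sum_{t=0}^n(a*F)_t^2$. This is nondecreasing in $n$ and lies in $[a_0^2,\kappa_0(a)]$. Apply the preceding argument to the restrictions of $a*F$ to $[0,n]$. It gives $\psi$ supported on $[0,n]$, with $\check a*\psi$ admissible and $\|\psi\|^2\le1/\kappa^{(n)}$. It remains to show that $\kappa^\infty=\lim_n\kappa^{(n)}\ge\kappa_0(a)$.

Since $a_0\ne0$, each fixed coordinate of the minimizers stays bounded as $n\to\infty$. A diagonal subsequence converges pointwise to a causal $F$ with partial sums at least $1$, for which $y=a*F$ has $\|y\|^2\le\kappa^\infty$. The series $F(z)=y(z)/a(z)$ is analytic in the open disc. So for $\tau\in(0,1)$ the coefficients of $F(\tau z)$ are summable, and they belong to $\mathcal F$ by (C.1). Applying (C.2) to each root of $a$ gives, on the unit circle,

$$|a(z)F(\tau z)|^2\le\tau^{-p}|y(\tau z)|^2.$$

Thus $\kappa_0(a)\le\tau^{-p}\kappa^\infty$. Let $\tau\to1$. ∎

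**Achievability.** Take $\psi,\phi$ from Lemma 3(1), and set

$$\Phi_{tj}=\phi_{t-j},\qquad N_{st}=(\check\psi*\psi+L\check\phi*\phi)_{s-t},\qquad\beta=N_{11}\le1/\eta.$$

A nonzero square-summable sequence differs from its shift, so $N_{t,t+1}<\beta$. Moreover,

$$\langle\Delta,N\Delta\rangle=\|\psi*\Delta\|^2+L\|\phi*\Delta\|^2,\qquad\|\Phi\Delta\|\le\|\phi*\Delta\|,$$

and $\langle\xi,\Phi\Delta\rangle=\langle a*\xi,\psi*\Delta\rangle$. Lemma 1 yields

$$\mathrm{Reg}_T(u)\le\frac{\|u\|^2}{2\eta}-\langle a*\xi,\psi*\Delta\rangle-\frac12\|\psi*\Delta\|^2\le\frac{\|u\|^2}{2\eta}+\frac12V_T^a(u).$$

**Impossibility.** By (2.1), choose $F,E$ such that $J=F-\sqrt LE$ satisfies $K=\|a*J\|^2+\|E\|^2<\eta$. Apply Lemma 2 with $S=T$, $\gamma=1/T$, and

$$r_j=\frac\eta{\sqrt T},\quad P_{tj}=\frac{F_{t-j}}{\sqrt T},\quad H_{tj}=\frac{\sqrt LE_{t-j}}{\sqrt T},\quad r_0=T^{-1/8},\quad\delta_t=T^{-3/4}.$$

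If $L=0$, take $\delta_t=0$ instead, so that (3.3) is trivial. Otherwise its left side is $T^{-7/8}/2$ and its right side is $O(1/T)$, so it holds for large $T$. We obtain

$$\mathbb E\,\mathrm{Reg}_T(u)\ge\eta-\tfrac12\|E\|^2-o(1),\qquad\|u\|^2=\eta^2+o(1).$$

The two-sided sequence $y_t=-T^{-1/2}\sum_{j=1}^TJ_{t-j}z_j$ has $\|a*y\|=\|a*J\|$ and $\|y_t\|\le\|J\|/\sqrt T$. On $[T]$ it differs from $\xi$ by a sequence of norm at most $T^{-1/4}$. By (C.3), $V_T^a(u)\le\|a*J\|^2+o(1)$.

The expected regret therefore exceeds the right side of (3.4) by at least $(\eta-K)/2-o(1)$, which is positive for large $T$. For each learner, some realization of the instance has this excess.

Finally, append $T'$ rounds with loss $-(B/T')\langle u,x\rangle$. These rounds contribute nonnegative regret, since $\|x\|\le\|u\|$ on $\mathcal X$. For large $B$, the vector $\sum_t\xi_t$ has a negative coefficient on every $z_j$. By Lemma 2(1), $u$ is then the unique minimizer of the total loss. The quantity $\sqrt{V^a}$ changes by $O(B/\sqrt{T'})$, so the violation persists for large $T'$. ∎

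### A.3 Proof of Theorem 3

Put $\phi=\check a*\psi$ and $c_k=\sum_j\psi_j\psi_{j+k}$. The widths of supports add under convolution, so $p<2n_0$ and $c_k=0$ for $k\ge2n_0$.

**Regret of an Epoch.** Inequality (3.1) holds within an epoch, using its actual last leader and hint. So the epoch's linearized regret is at most $\beta D^2/2+nGD+Z$. One round raises $Z$ by at most $(n+1)GD$. The linearized regret is therefore at most $18n^3GD$.

Next fix an epoch with $n\ge n_0$ and an initial segment $I$ of it. Restrict all sequences to $I$, writing $g^I$ for the gradients, and put $\Sigma=\|\Delta\|^2$. We bound $Z$ at the end of $I$.

**Averaging Weights.** Cauchy–Schwarz gives $\ell_{t,k}^2\le G^2k\sum_{i=1}^k\|\Delta_{t-i}\|^2$. Hence $\sum_t\|\ell_t\|^2\le G^2n^3\Sigma/3$. The weights $\lambda_k^\star=\phi_k-\phi_{k+1}$ lie in the simplex and satisfy

$$\sum_k\lambda_k^\star w_{t-k}=w_{t+1}-\sum_{k\ge0}\phi_k\Delta_{t-k}.$$

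Define $y_t=\sum_{k\ge0}\phi_kg^I_{t+k}$, so that $\|y_t\|\le nG$. By (C.5),

$$\sum_t\langle g_t,x_t-w_{t+1}\rangle\le-\sum_t\langle y_t,\Delta_t\rangle+GD+\frac{n^3G}{6D}\Sigma. \tag{A.1}$$

**Hints.** We claim that

$$\langle m_t-y_t,\Delta_t\rangle\le\langle\tilde m_t-y_t,\bar\Delta_t\rangle.$$

In the second case of step 5, this says $\langle\tilde m_t-m_t,\Delta_t\rangle\ge0$, which holds. In the first case, let $v=\tilde m_t/\|\tilde m_t\|$. The right side minus the left side is $-\langle\Delta_t,v\rangle\langle m_t-y_t,v\rangle$. This is nonnegative because $\langle m_t,v\rangle=nG\ge\|y_t\|$.

Step 4 gives $\beta\|\bar\Delta_t\|\le\beta\|\Delta_t\|\le3nG$, so $\sum_i\|h_{t,i}\|^2\le10n^3G^2$. Step 6 runs one copy of gradient descent on odd rounds and another on even rounds. Compare both with

$$\nu_k^\star=-\phi_{-k},\qquad\nu^\star_{n+k}=-\frac{c_{2k}}{2c_0}\qquad(k\in[n]).$$

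With $X=\sum_t\sum_{k\ge1}c_{2k}\langle\bar\Delta_{t-2k},\bar\Delta_t\rangle$, inequality (C.5) gives

$$\sum_t\langle m_t-y_t,\Delta_t\rangle\le-\langle a*g^I,\psi*\bar\Delta\rangle-\frac{\beta X}{2c_0}+GD\|\nu^\star\|^2+\frac{5n^3G}D\Sigma. \tag{A.2}$$

Splitting $\bar\Delta$ into its even and odd rounds shows that $\|\psi*\bar\Delta\|^2\le2c_0\Sigma+4X$. So the first two terms on the right of (A.2) sum to at most

$$-\langle a*g^I,\psi*\bar\Delta\rangle-\frac\beta{8c_0}\|\psi*\bar\Delta\|^2+\frac\beta4\Sigma\le\frac{2c_0}\beta\|a*g^I\|^2+\frac\beta4\Sigma.$$

**Combining the Bounds.** Add (A.1), (A.2) and $-\beta\Sigma/2$. The coefficient of $\Sigma$ is $(\frac16+5-6)n^3G/D<0$. Also $1+\|\nu^\star\|^2\le\|\phi\|^2+n/4$. Therefore

$$Z\le GD\Big(\|\phi\|^2+\frac n4\Big)+\frac{D\|\psi\|^2\|a*g^I\|^2}{12n^3G}.$$

Let $g$ now denote the whole gradient sequence. By (C.3), $\|a*g^I\|\le W:=\|a*g\|+\sqrt{2p}\,\|a\|_1G$. Put

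$$\Gamma=n_0^3+\|\phi\|^2+\|\psi\|W/G.$$

An epoch with $n^3\ge\Gamma$ keeps $Z<3n^3GD$ and never ends. So all epochs have $n^3\le8\Gamma$, and their total linearized regret is at most $18\cdot\frac87\cdot8\,GD\Gamma\le165\,GD\Gamma$. Taking $a=\psi=\mathbf 1_0$ also shows that $n=O(T^{1/6})$.

Let $U=\|\hat a\|_\infty\|\psi\|$. Then $\|\phi\|\le U$ and $\sqrt{2p}\,\|a\|_1\|\psi\|\le3n_0U$. Furthermore,

$$\|\psi\|\|a*g\|\le\|\psi\|\sqrt{V_T^a(u)}+U\|g-\xi\|.$$

Since $165DU\|g-\xi\|-\|g-\xi\|^2/(2L)\le165^2LD^2U^2/2$, inequality (2.2) proves (3.6).

For the last claim, reflect the zeros of $a(z)$ out of the open disc and rescale to preserve $|\hat a|$. This changes neither $V_T^a$ nor $\kappa_0(a)$. Then apply Lemma 3(2). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

If $a$ has degree at most $q$, every instance in the class has $V_T^a(u)\le T(\int|\hat a|^2d\mu+\|a\|_1^2/q)$. The upper bound follows from (3.5).

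For the lower bound, fix $q$ and $0\le c\le\mathfrak c(\mu)$. Consider the densities $c^2|\hat F|^2+|\hat J|^2$ with $F\in\mathcal F$ and $J\in\ell_2$. They form a convex set, because $|\cdot|^2$ is convex and every nonnegative even integrable function is some $|\hat J|^2$.

We claim that their cosine moments of orders $0,\dots,q$ approximate those of $\mu$ arbitrarily well. If not, separation gives a cosine polynomial $h$ with

$$\int h\,d\mu<\inf_{F,J}\int h\,\big(c^2|\hat F|^2+|\hat J|^2\big).$$

As $J$ is arbitrary, $h\ge0$, and clearly $h\ne0$. By the Fejér–Riesz theorem, $h=|\hat a|^2$ for some filter $a$. Then $\int|\hat a|^2d\mu<c^2\kappa_0(a)$, which contradicts $c\le\mathfrak c(\mu)$.

Choose $F,J$ matching the moments within $1/(2q)$. Apply Lemma 2 with $S=T$, $P_{tj}=cF_{t-j}$, $r_j=T^{-1/2}$, $r_0=0$, and no hidden part. The expected regret is at least $c\sqrt T-1$.

Enlarge the space by fixed orthonormal vectors $z'_1,\dots,z'_T$, and add to $f_t$ the linear function with gradient $\sum_jJ_{t-j}z'_j$. This changes no loss on $\mathcal X$ and reveals nothing. By dominated convergence, the normalized lag-$k$ autocorrelation of $\xi$ tends to $\sum_i(c^2F_iF_{i+k}+J_iJ_{i+k})$. So the instances belong to the class for all large $T$. ∎

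### B.2 Proof of Theorem 5

Hidden constants here may depend on $G,D,L,\mathcal B$ and the accuracy parameters.

Let $b$ be a fixed filter with $|\hat b|\le\tau$ near $\mathcal B$, where $\tau>0$. Take a smooth even cutoff $\zeta$ that equals $1$ near $\mathcal B$ and is supported where $|\hat b|\le\tau$. On a $\mathcal B$-limited sequence, the filter $b(z)^m$ acts as the sequence with transform $\zeta\hat b^m$. By (C.4),

$$\sup_t\|(b^{*m}*\xi)_t\|=O(m\tau^m). \tag{B.1}$$

**Part 1.** Fix $\alpha\in(\omega,1)$. Choose a continuous even function $h$ with values in $[0,1]$, equal to $1$ near $\mathcal B$, with mean $\bar h<\alpha$. The Fejér means of $\bar h-h$ converge uniformly. Each is $\mathrm{Re}\,\Psi$ for a real polynomial $\Psi$ with $\Psi(0)=0$. A sufficiently long Taylor polynomial of a suitable $e^\Psi$ therefore gives a filter $b$ with

$$b_0=1,\qquad|\hat b|\le e^\alpha\text{ everywhere},\qquad|\hat b|\le e^{\alpha-1}\text{ near }\mathcal B.$$

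Use (3.6) with $a=b^{*m}$, $\psi=\mathbf 1_0$ and $n_0=O(m)$. By (B.1) and (C.3), the regret is

$$O\big(m\sqrt T\,e^{m(\alpha-1)}+me^{2m\alpha}+m^3\big).$$

With $m=\lceil\ln T/(2+2\alpha)\rceil$, this is $O(T^{\alpha/(1+\alpha)}\log^3T)$. Take $\alpha$ close to $\omega$.

**Part 3.** Take $a(z)=(1-z^{2m+1})(1+z)^{2m}/\binom{2m}m$ and $\psi=\mathbf 1_m$. For $k\ge0$ we have $(\check a*\psi)_k=\binom{2m}{m-k}/\binom{2m}m$, so $\check a*\psi$ is admissible. Also $n_0=O(m)$ and $\|\hat a\|_\infty=O(\sqrt m)$.

The filter annihilates constants. By (B.1) with $b(z)=(1+z)^2/4$, its output on the $\mathcal B$-limited part is exponentially small in $m$. Let $m$ be a large multiple of $\log T$. Then (C.3) gives $V_T^a(u)=O(m^2)$, and (3.6) gives regret $O(m^3)$.

**Part 2.** We need an almost low-pass element of $\mathcal F$. We damp the classical outer function of an arc and check its partial sums.

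**Lemma 4.** *Let $0<\alpha<\omega<1$ and $\varepsilon>0$. There is $\tau\in(0,1)$ such that, for all large real $m$, there are $F\in\mathcal F$ and $E\in\ell_1$ with*

$$|F_k|\le e^{m(1-\alpha)}\tau^k,\qquad\|E\|_1\le e^{-m(\alpha-\varepsilon)},\qquad\mathrm{supp}(\hat F-\hat E)\subseteq[-\pi\omega,\pi\omega].$$

*Proof.* Put $c=\cos\pi\alpha$ and

$$\Psi(z)=\frac2\pi\sum_{k\ge1}\frac{\sin k\pi\alpha}kz^k,\qquad\Psi'(z)=\frac{2\sin\pi\alpha}{\pi(1-2cz+z^2)}.$$

Then $\alpha+\mathrm{Re}\,\Psi$ is the Poisson integral of the indicator of $[-\pi\alpha,\pi\alpha]$. In particular, $\mathrm{Re}\,\Psi\le\Psi(1)=1-\alpha$ in the disc. Fix $\alpha'\in(\alpha,\omega)$. Choose $\tau$ so close to $1$ that $\mathrm{Re}\,\Psi(\tau e^{i\theta})\le-\alpha+\varepsilon/2$ for $\pi\alpha'\le|\theta|\le\pi$.

Write $e^{m\Psi(z)}=\sum_kA_kz^k$ and set $F_k=\tau^kA_k$. Cauchy's estimate gives the bound on $|F_k|$. Let $\zeta$ be smooth and even, equal to $1$ on $[-\pi\alpha',\pi\alpha']$, and supported in $[-\pi\omega,\pi\omega]$. Define $\hat E=(1-\zeta)\hat F$. Then (C.4) gives $\|E\|_1=O(me^{-m(\alpha-\varepsilon/2)})$, which suffices.

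It remains to show that $F\in\mathcal F$. Put $K=m\Psi'(1)$ and $B_k=kA_k$. Comparing coefficients in $(e^{m\Psi})'=m\Psi'e^{m\Psi}$ gives $B_0=0$, $B_1>0$, and

$$B_{k+1}-B_k=B_k-B_{k-1}+(2-2c)(K/k-1)B_k\qquad(k\ge1).$$

By induction, $B_k$ is increasing for $k\le K$. Since $F_0=1$, all partial sums up to index $K$ are at least $1$.

The total sum of $F$ is $e^{m\Psi(\tau)}$, which tends to infinity. Relative to it, the tail satisfies

$$\frac{\sum_{k>K}|F_k|}{e^{m\Psi(\tau)}}\le\frac1{1-\tau}\exp\Big(m\int_\tau^1\Big(\Psi'(y)-\frac{\Psi'(1)}y\Big)dy\Big).$$

The integrand is negative, because $1-2cy+y^2>(2-2c)y$ for $y<1$. So the ratio tends to zero, and for large $m$ all later partial sums are at least $1$ too. ∎

*Parameters.* Decreasing $L$ if necessary, assume $LD\le G/2$. Take $\varepsilon<\alpha/2$, define $m$ by $e^{m(1+\alpha-3\varepsilon)}=\sqrt T$, and take $F,E$ from Lemma 4. Put $s=\frac G4(1-\tau)e^{-m(1-\alpha)}$. Then $s\|F\|_1\le G/4$, and

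$$s\to0,\qquad\|E\|_1\to0,\qquad s\sqrt T=\Theta\big(e^{m(2\alpha-3\varepsilon)}\big),\qquad s\sqrt T\|E\|_1^2\to0. \tag{B.2}$$

*Losses.* For the first $S=\lfloor T/6\rfloor$ rounds, use Lemma 2 with $\gamma=1$ and

$$r_0=\frac D4,\quad r_j=\frac D{4\sqrt S},\quad P_{tj}=sF_{t-j},\quad H_{tj}=sE_{t-j},\quad\delta_t=\frac s{\sqrt T}\cos\frac{2\pi t}T.$$

The left side of (3.3) is $\Theta(s/\sqrt T)$, and by (B.2) its right side is $o(s/\sqrt T)$. For all $t\in\mathbb Z$ define

$$\xi_t=\delta_tz_0-s\sum_{j=1}^S(F-E)_{t-j}z_j.$$

For $S<t\le T$, use $f_t(x)=\langle\xi_t,x\rangle+\frac L2\|x-u\|^2$. Then $\nabla f_t(u)=\xi_t$ in every round.

*Validity.* For large $T$, Assumption 2 holds and $\xi$ is $\mathcal B$-limited. Moreover, $\sum_{t=1}^T\delta_t=0$ and $\sum_{t=1}^T(F-E)_{t-j}\ge1-\|E\|_1\ge0$. By Lemma 2(1), $\langle\sum_{t=1}^T\xi_t,x-u\rangle\ge0$ on $\mathcal X$. So $u$ minimizes the total loss.

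*Regret.* The first $S$ rounds have expected regret at least $\frac14sD\sqrt S-O(1+Ts^2\|E\|_1^2)$. Each later round has regret at least $-\|\xi_t\|^2/(2L)$, and

$$\sum_{t=S+1}^T\|\xi_t\|^2\le s^2+2s^2\sum_kkF_k^2+2Ts^2\|E\|_1^2=O(1+Ts^2\|E\|_1^2).$$

By (B.2), the total is

$$\Omega(s\sqrt T)=\Omega\Big(T^{\frac{2\alpha-3\varepsilon}{2(1+\alpha-3\varepsilon)}}\Big).$$

Take $\alpha$ close to $\omega$ and $\varepsilon$ small. ∎

### B.3 Verification of the Examples

Let $q=|\hat a|^2/(1+L|\hat a|^2)$. Jensen's formula gives $\mathrm{GM}(|\hat F|^2)\ge F_0^2\ge1$ on $\mathcal F$, and $\mathbf 1_0\in\mathcal F$. Hence

$$\mathrm{GM}(q)\le\kappa_L(a)\le\int q. \tag{B.3}$$

Below, each test function involving $\tau$ has nonnegative coefficients and $F_0=1$. We apply (C.2) to it and let $\tau\to1$.

**Table 2.** For differences, use (B.3) and $F(z)=(1-\tau z)^{-p}$. For both window filters, $(a*F)_t=F_0+\dots+F_t\ge1$ for $0\le t<p$. The matching test functions are $1$ and $(1-\tau z^p)^{-1}$. For binomial smoothing, (C.1) gives

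$$\|a\|\|a*F\|\ge\langle\check a*a,F\rangle=\sum_{k\ge0}\binom{2p}{p+k}F_k\ge\binom{2p}p=\|a\|^2,$$

which matches the upper bound in (B.3).

**Remark 1.** With $v=(1+\sqrt{1+4Lc})/2$, we have $1+Lc|1-z|^2=|v-(v-1)z|^2$ on the circle. So $\mathrm{GM}(q)=c/v^2$. The test function $(1-(1-1/v)z)/(1-\tau z)$ attains this value in the limit.

**Inequality (4.1).** The lower bound follows from $\kappa_0(a)\le\int|\hat a|^2$. For window sums, $|\hat a|^2/\kappa_0(a)$ is the Fejér kernel, which gives $\mathfrak c^2\le\sigma(0)$. Approximating $1/\sigma$ uniformly by $|\hat a|^2$ and using (B.3) gives $\mathfrak c^2\le\mathrm{GM}(\sigma)$.

For the autoregressive density with $\alpha\le0$, we have $\min\sigma=\sigma(0)=(1-\alpha)^{-2}$. For $\alpha\ge0$, we have $\sigma=|\hat F|^2$ with $F=(\alpha^k)_{k\ge0}\in\mathcal F$, so $\mathfrak c^2\ge1=\mathrm{GM}(\sigma)$.

## C Technical Lemmas

**Lemma 5.** *The following inequalities hold.*

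*If $c_0\ge c_1\ge\dots\ge0$ and all partial sums of $(F_k)_{k\ge0}$ are at least $1$, then*
$$\sum_{k=0}^nc_kF_k\ge c_0. \tag{C.1}$$

*If $|z|=1\le|\zeta|$ and $0<\tau<1$, then*
$$|z-\zeta|^2\le|\tau z-\zeta|^2/\tau. \tag{C.2}$$

*If $a$ has degree $p$ and $y^I$ is the restriction of $y$ to an interval $I$, then*
$$\|a*y^I\|^2\le\sum_{t\in I}\|(a*y)_t\|^2+2p\|a\|_1^2\max_{t\in I}\|y_t\|^2. \tag{C.3}$$

*If $\hat c$ is continuously differentiable, then*
$$\|c\|_1\le\|\hat c\|_\infty+2\|\hat c'\|_\infty. \tag{C.4}$$

*Proof.* Inequality (C.1) is summation by parts. For (C.2), expand $|\tau z-\zeta|^2-\tau|z-\zeta|^2=(1-\tau)(|\zeta|^2-\tau)$. For (C.3), at most $2p$ windows $[t-p,t]$ meet $I$ without being contained in it. For (C.4), apply Cauchy–Schwarz to $\sum_{k\ne0}|k|^{-1}|kc_k|$ and use Parseval's identity. ∎

**Lemma 6** (Zinkevich [2003]). *Projected gradient descent with step size $\eta$ on linear losses $\ell_t$, with iterates $\lambda_t$ in a closed convex set, satisfies for every feasible $\lambda^\star$*

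$$\sum_t\langle\ell_t,\lambda_t-\lambda^\star\rangle\le\frac{\|\lambda_1-\lambda^\star\|^2}{2\eta}+\frac\eta2\sum_t\|\ell_t\|^2. \tag{C.5}$$
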